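\documentclass[12pt,reqno]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1in]{geometry}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{exam}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{note}[theorem]{Note}
\newcommand{\ga}{\alpha}
\newcommand{\go}{\omega}
\newcommand{\gd}{\delta}
\newcommand{\gk}{\kappa}
\newcommand{\vp}{\varphi}
\newcommand{\card}{\operatorname{card}}

\begin{document}

\title[Constrained quantization on triangles and convex polygons]{Constrained quantization of every order\\ on arbitrary triangles and convex polygons}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In constrained quantization a probability measure is approximated by finitely many points chosen from a prescribed set. Biteng, Caguiat, Deb, Roychowdhury and Villanueva treated the squared error for the uniform distribution on one side of an equilateral triangle, with the points on the other two sides. We solve this problem for the uniform distribution on a side of an arbitrary triangle and for every order $r>0$. For each $n$ there are one or two optimal sets of $n$-points. We express them, and the error, through a scalar recursion, which has a closed-form solution when $r=2$, and we deduce the constrained quantization dimension and coefficient. We then consider a density on one side of a convex polygon, with the other $k$ sides as the constraint, assuming that the errors decrease strictly. There are at most $k$ optimal sets of $n$-points if $r=2$ and the density is log-concave. The same holds for every $r>0$ under a stronger concavity condition, which the uniform and the bounded beta densities satisfy. The bound $k$ is attained for all $n\geq1$ and $k\geq 2$.
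\end{abstract}

\maketitle

\section{Introduction}

Fix $r>0$, a compactly supported Borel probability measure $P$ on the Euclidean plane, and a nonempty compact set $S\subset\mathbb R^2$, called the \emph{constraint}. The \emph{distortion error} of a finite set $\ga$ and the \emph{$n$th constrained quantization error}, both of order $r$, are
\[
V(P;\ga)=\int\min_{p\in\ga}\|x-p\|^r\,dP(x),\qquad
V_n=\min\{V(P;\ga):\ga\subseteq S,\ 1\leq\card(\ga)\leq n\}.
\]
The minimum exists by compactness, and a set attaining it is an \emph{optimal set of $n$-points}. Put $V_\infty=\lim_nV_n$. When they exist, the limits
\[
D(P)=\lim_{n\to\infty}\frac{r\log n}{-\log(V_n-V_\infty)}
\qquad\text{and}\qquad
\lim_{n\to\infty}n^{r/D(P)}(V_n-V_\infty)
\]
are the \emph{constrained quantization dimension} and the \emph{constrained quantization coefficient}. These notions are due to Pandey and Roychowdhury \cite{PR1,PR2}. The unconstrained theory is presented in \cite{GL}.

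The exact solutions known to us concern $r=2$. They include uniform distributions with a segment or a circle as the constraint \cite{PR1}, the Cantor distribution \cite{PR2}, and a conditional version of the problem on regular polygons \cite{HNPR}. For general $r$, Qian \cite{Q} bounds $V_n-V_\infty$ in terms of the projection of $P$ to $S$; these estimates do not identify the optimal sets. The closest work is that of Biteng, Caguiat, Deb, Roychowdhury and Villanueva \cite{BCDRV}, where $r=2$, the measure is uniform on the base of an equilateral triangle, and $S$ consists of the other two sides. Their main result \cite[Theorem 3.8]{BCDRV} gives an optimal set and its error in terms of the numbers of its elements on the two sides. They suggest other triangles and other measures as further cases.

Let $OAB$ be any triangle, with base $OA$ of length $L$ and angles $\go_1$ at $O$ and $\go_2$ at $A$. Let $P$ be uniform on $OA$, and let $S=OB\cup AB$. In Section~\ref{sec3} we find all optimal sets of $n$-points for all $n\geq1$ and $r>0$ (Theorem~\ref{main}), and we show that
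\[
V_n=\frac{L^r}{r+1}\Big(\max_{\ell+m=n}\big(z_\ell(\go_1)+z_m(\go_2)\big)\Big)^{-r}.
\]
Here $z_\ell(\go)$ is a sequence given by a scalar recursion which depends only on $\go$ and $r$. We prove that it is strictly concave. Hence a greedy rule divides the points between the sides, and there are at most two optimal sets. The main theorem of \cite{BCDRV} is the case $r=2$, $L=2$, $\go_1=\go_2=\pi/3$.

In Section~\ref{sec4} the triangle is replaced by a convex polygon with $k$ sides besides the base. The density is bounded, continuous and positive, and $V_n$ is assumed to decrease strictly, which is automatic if a base angle is acute. We show that optimal sets interlace weakly (Theorem~\ref{inter}). Under either of two concavity hypotheses, one for all $r>0$ and one covering all log-concave densities for $r=2$, there are at most $k$ optimal sets of $n$-points (Theorem~\ref{count}). This is sharp for every $n$ and $k$. In Section~\ref{sec5} we return to the uniform distribution on the base of a triangle and expand $V_n$ with an error $O(n^{-4})$. This gives $D(P)=r/2$ and the value of the coefficient.

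\begin{remark}
Section~\ref{sec4} adapts three known ideas. They are the Monge inequality, familiar from scalar quantization and shortest path problems \cite{W,AST}; the comparison of two minimizers through their pointwise maximum and minimum, from Aubry--Mather theory \cite{AL}; and the use of log-concavity to obtain uniqueness of unconstrained scalar quantizers \cite{F,T,Ki}. Here we use homotheties in place of translations to treat general $r$, and the comparison has to be carried from one side of the polygon to the next. We do not claim a formula for the optimal sets in the generality of Section~\ref{sec4}.
\end{remark}

\section{Preliminaries}\label{sec2}

We identify $x\in\mathbb R$ with $(x,0)$ and write $\bar p$ for the abscissa of $p\in\mathbb R^2$. Let $K$ be a compact convex polygon in the closed upper half-plane, one of whose sides is $I=[0,L]$, with endpoints $O=(0,0)$ and $A=(L,0)$. Its other sides, in order from $O$ to $A$, are $S_1,\dots,S_k$, and $S=S_1\cup\dots\cup S_k$. The measure $P$ is supported on $I$ and has a density $f$ which is bounded, continuous and positive on $(0,L)$.

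\emph{We assume throughout that $V_n$ is strictly decreasing.} This holds if a base angle is acute, and so for every triangle. Indeed, if the angle at $O$ is acute, then the unique point of $S$ nearest to a small $x>0$ is its projection to $S_1$. A finite set misses one of these projections, and adding it lowers the distortion error.

Put $g_p(x)=\|x-p\|^r$. For distinct $p,q\in S$, the difference $g_p(x)-g_q(x)$ has the sign of
\begin{equation}\label{aff}
\|x-p\|^2-\|x-q\|^2=2x(\bar q-\bar p)+\|p\|^2-\|q\|^2,
\end{equation}
an affine function of $x$ which is not identically zero. For $0\leq a\leq b\leq L$ let
\[
C(a,b)=\min_{p\in S}\int_a^bg_p\,dP.
\]
If $a<b$, we say that a minimizer $p$ \emph{serves} $[a,b]$. For a partition $t=(0=t_0\leq\dots\leq t_n=L)$ let $E(t)=\sum_iC(t_{i-1},t_i)$. The \emph{cell} of an element of a finite set is the intersection of its Voronoi region with $I$.

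\begin{prop}\label{part}
An optimal set of $n$-points consists of $n$ elements $p_i$ with $\bar p_1<\dots<\bar p_n$. Their cells are intervals $[t_{i-1},t_i]$ with $0=t_0<\dots<t_n=L$, each $p_i$ serves its cell, and the canonical equations
\begin{equation}\label{can}
\|t_i-p_i\|=\|t_i-p_{i+1}\|\qquad(1\leq i<n)
\end{equation}
hold. Moreover, $V_n=\min_tE(t)$. If $E(t)=V_n$, then any points serving the intervals of $t$ form an optimal set which has these intervals as its cells.
\end{prop}

\begin{proof}
By \eqref{aff}, cells are intervals with disjoint interiors, and those of positive length are ordered as the abscissae of their elements. Since the errors decrease strictly, an optimal set has $n$ cells of positive length. An element which did not serve its cell could be replaced by a better one. This proves the first part and gives a partition with $E(t)=V_n$. Conversely, let $\ga$ consist of one serving point for each nondegenerate interval of a partition $t$. Then $V_n\leq V(P;\ga)\leq E(t)$. If equality holds, then $\ga$ is optimal, so it has $n$ elements, and each is a nearest element of $\ga$ throughout its interval.
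\end{proof}

Call $S_j$ an \emph{upper side} if its line is not vertical and $K$ lies below that line. For $r=2$, equation \eqref{stat} below is the usual condition for a constrained centroid \cite{DGJ}.

\begin{prop}\label{loc}
Let $p$ serve $[a,b]$. Then one of the following holds.

$(i)$ $p\in\{O,A\}$, and the angle of $K$ at $p$ is at least $\pi/2$.

$(ii)$ $0<\bar p<L$, and $p$ is in the relative interior of an upper side. The normal to this side at $p$ meets the axis at a point $c\in(a,b)$, and
\begin{equation}\label{stat}
\int_a^b(x-c)\|x-p\|^{r-2}f(x)\,dx=0.
\end{equation}
\end{prop}

\begin{proof}
Put $\Phi(q)=\int_a^bg_q\,dP$. If $\bar p\leq0$, then $p=O$, because otherwise $O$ is strictly closer than $p$ to every $x\in I$. Suppose that $p=O$ and that the angle $\go$ at $O$ is acute. The derivative of $\Phi$ at $O$ along $S_1$ is $-r\cos\go\int_a^bx^{r-1}\,dP<0$, a contradiction. Differentiation under the integral is allowed since $\|x-q\|\geq x\sin\go$ for $q\in S_1$. The case $\bar p\geq L$ is symmetric.

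Let $0<\bar p<L$. Then $p$ is above the axis, and $\nabla\Phi(p)$ is a positive multiple of $p-c$, where $c\in(a,b)$ is defined by \eqref{stat}. Suppose that $p$ is a vertex, and let $e_1,e_2$ be the directions of the sides leaving it. Minimality gives $(p-c)\cdot e_i\geq0$. But $c\in K$, so $c-p$ is a nonnegative combination of $e_1$ and $e_2$, and we get $-\|p-c\|^2\geq0$, which is false. Thus $p$ is interior to a side and $c-p$ is normal to it. This vector points downward and into $K$, so the side is an upper side.
\end{proof}

\begin{note}\label{dist}
Each element of an optimal set $\ga$ therefore lies on exactly one side $S_j$, and $j$ is a nondecreasing function of the abscissa. We call $(\card(\ga\cap S_j))_{j=1}^k$ the \emph{allocation} of $\ga$.

For an upper side $S_j$, let $\theta_j\in(-\pi/2,\pi/2)$ be its inclination and $\gd_j(x)$ the distance from $x\in I$ to its line. The function $\gd_j$ is affine with slope $\sin\theta_j$ and is positive on $(0,L)$. We extend it affinely to $\mathbb R$. If the normal at $p\in S_j$ meets the axis at $c$, then $c$ increases with $\bar p$, and
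\begin{equation}\label{pyth}
\|x-p\|^2=\gd_j(x)^2+(x-c)^2\cos^2\theta_j\qquad(x\in\mathbb R).
\end{equation}
If the angle at $O$ is not acute, we set $\theta_1=\pi/2$ and $\gd_1(x)=x$. If the angle at $A$ is not acute, we set $\theta_k=-\pi/2$ and $\gd_k(x)=L-x$. Then \eqref{pyth} also holds in case $(i)$ of Proposition~\ref{loc}, with the last term equal to zero.
\end{note}

\section{Optimal sets of $n$-points for all triangles and all orders}\label{sec3}

In this section $K$ is a triangle $OAB$ with angles $\go_1$ at $O$ and $\go_2$ at $A$, and $f=1/L$. For an acute angle $\go$ put
\[
\Psi(\vp)=\int_0^\vp\frac{\sin\theta}{\cos^{r+1}(\theta+\go)}\,d\theta,\qquad-\frac\pi2\leq\vp<\frac\pi2-\go.
\]
This function decreases strictly to $0$ on $[-\pi/2,0]$ and increases strictly to $\infty$ on $[0,\pi/2-\go)$. Hence the recursion
\begin{equation}\label{rec}
\vp_0=\frac\pi2,\qquad\Psi(\vp_i)=\Psi(-\vp_{i-1}),\quad0<\vp_i<\frac\pi2-\go\quad(i\geq1)
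\end{equation}
has a unique solution. For $\ell\geq0$ and $1\leq i\leq\ell$ define
\[
z_\ell(\go)=\frac{\cos\vp_\ell}{\sin\go},\qquad
\sigma_{i,\ell}(\go)=\frac{\cos(\go+\vp_\ell)}{\sin\go}\prod_{j=i}^{\ell-1}\frac{\cos(\go+\vp_j)}{\cos(\go-\vp_j)}.
\]
For $\go\geq\pi/2$ we allow only $\ell\in\{0,1\}$, and set $z_0=0$, $z_1=1$ and $\sigma_{1,1}=0$. The differences $z_\ell(\go)-z_{\ell-1}(\go)$ are called the \emph{gains} of $\go$. Thus a right or obtuse angle has the single gain $1$.

\begin{lemma}\label{conc}
If $\go$ is acute, then $\vp_i$ decreases strictly to $0$, and the gains of $\go$ are positive and strictly decreasing.
\end{lemma}

\begin{proof}
Define $T:(0,\pi/2]\to(0,\pi/2-\go)$ by $\Psi(T\vp)=\Psi(-\vp)$. This map is continuous, and it is smooth in the interior. We have
\[
\Psi(-\vp)=\int_0^\vp\frac{\sin\theta}{\cos^{r+1}(\theta-\go)}\,d\theta,
\]
which is less than $\Psi(\vp)$ if $0<\vp<\pi/2-\go$. Therefore $T\vp<\vp$ for all $\vp$. So $\vp_i$ decreases, the gains are positive, and the limit of $\vp_i$ is $0$ because $T$ has no fixed point.

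Next, $T\vp>\vp-2\go$. This is clear if $\vp\leq2\go$, and otherwise it follows from
\[
\Psi(\vp-2\go)=\int_{2\go}^\vp\frac{\sin(\theta-2\go)}{\cos^{r+1}(\theta-\go)}\,d\theta<\Psi(-\vp)=\Psi(T\vp).
\]
Consequently $|\vp-\go|<T\vp+\go<\pi/2$. Differentiating the definition of $T$, we find
\[
\frac{d\cos(T\vp)}{d\cos\vp}=\Big(\frac{\cos(T\vp+\go)}{\cos(\vp-\go)}\Big)^{r+1}<1.
\]
By the mean value theorem, $\cos\vp_{i+1}-\cos\vp_i<\cos\vp_i-\cos\vp_{i-1}$.
\end{proof}

\begin{lemma}\label{ray}
Let $\go$ be acute, $\tau=(\cos\go,\sin\go)$, $\ell\geq1$ and $R>0$. There is exactly one choice of points $p_i=s_i\tau$ with $s_i>0$, $1\leq i\leq\ell$, and numbers $0=t_0<\dots<t_\ell$ such that $\|t_\ell-p_\ell\|=R$, equation \eqref{can} holds for $i<\ell$, and each $p_i$ satisfies \eqref{stat} on $[t_{i-1},t_i]$ with constant $f$ and $c=s_i/\cos\go$. For this choice,
\begin{equation}\label{one}
s_i=R\sigma_{i,\ell}(\go),\qquad t_\ell=Rz_\ell(\go),\qquad
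\sum_{i=1}^\ell\int_{t_{i-1}}^{t_i}g_{p_i}(x)\,dx=\frac{t_\ell R^r}{r+1}.
\end{equation}
\end{lemma}

\begin{proof}
For $p=s\tau$ and $x\geq0$, define the angle $\vp=\vp(x,p)\in[-\pi/2,\pi/2-\go)$ by
\[
x\cos\go-s=\|x-p\|\sin\vp,\qquad x\sin\go=\|x-p\|\cos\vp.
\]
Then
\begin{equation}\label{ang}
x=\frac{s\cos\vp}{\cos(\vp+\go)},\qquad\|x-p\|=\frac{s\sin\go}{\cos(\vp+\go)},\qquad
dx=\frac{s\sin\go}{\cos^2(\vp+\go)}\,d\vp.
\end{equation}
After this substitution, \eqref{stat} says that $\Psi(\vp(t_{i-1},p_i))=\Psi(\vp(t_i,p_i))$. In particular, the first of these angles is negative and the second is positive. Equation \eqref{can} says that $\vp(t_i,p_i)$ and $\vp(t_i,p_{i+1})$ have the same cosine, so they are opposite. Since $\vp(0,p_1)=-\pi/2$, the equations together are equivalent to
\[
\vp(t_{i-1},p_i)=-\vp_{i-1},\qquad\vp(t_i,p_i)=\vp_i\qquad(1\leq i\leq\ell).
\]
By \eqref{ang}, this means that $t_i=s_i\cos\vp_i/\cos(\go+\vp_i)$ for $1\leq i\leq \ell$, and that $s_i/s_{i+1}=\cos(\go+\vp_i)/\cos(\go-\vp_i)$ for $i<\ell$. The remaining condition is $s_\ell=R\cos(\go+\vp_\ell)/\sin\go$. This proves existence, uniqueness and the first two formulas.

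For the last formula we use the identity
\[
\frac d{dx}\big(x\,g_p(x)\big)=(r+1)g_p(x)+rs(x\cos\go-s)\|x-p\|^{r-2}.
\]
For $p=p_i$, the last term has integral zero over $[t_{i-1},t_i]$ by \eqref{stat}. When we sum over $i$, the boundary terms telescope by \eqref{can}, leaving $t_\ell R^r$.
\end{proof}

Call a pair $(\ell,m)$ of nonnegative integers \emph{admissible for $n$} if $\ell+m=n$, with $\ell\leq1$ when $\go_1\geq\pi/2$ and $m\leq1$ when $\go_2\geq\pi/2$. For such a pair put
\[
R_{\ell,m}=\frac L{z_\ell(\go_1)+z_m(\go_2)}
\]
and
\begin{align*}
\ga_{\ell,m}={}&\big\{R_{\ell,m}\,\sigma_{i,\ell}(\go_1)(\cos\go_1,\sin\go_1):1\leq i\leq\ell\big\}\\
&\cup\big\{A+R_{\ell,m}\,\sigma_{j,m}(\go_2)(-\cos\go_2,\sin\go_2):1\leq j\leq m\big\}.
\end{align*}

\begin{theorem}\label{main}
Let $P$ be uniform on the side $OA$ of an arbitrary triangle $OAB$, let $S=OB\cup AB$, and let $r>0$ and $n\geq1$. List the gains of $\go_1$ and $\go_2$ together, with multiplicity, as $G_1\geq G_2\geq\cdots$, and put $M_n=G_1+\dots+G_n$. Then:

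$(i)$ $M_n$ is the maximum of $z_\ell(\go_1)+z_m(\go_2)$ over the pairs admissible for $n$, and
\[
V_n=\frac{L^r}{(r+1)M_n^r}.
\]

$(ii)$ The optimal sets of $n$-points are exactly the sets $\ga_{\ell,m}$ for which $(\ell,m)$ attains this maximum.

$(iii)$ There is exactly one optimal set if $G_n>G_{n+1}$, and there are exactly two if $G_n=G_{n+1}$. If $\go_1=\go_2$, the maximizing pairs are those with $|\ell-m|\leq1$.
\end{theorem}

\begin{proof}
Let $\ga$ be optimal, with allocation $(\ell,m)$. This pair is admissible by Proposition~\ref{loc}. The cells of the elements on $OB$ cover $[0,d]$, and the others cover $[d,L]$, where $d=t_\ell$. Let $R$ be the distance from $d$ to $\ga$. We claim that the elements on $OB$ are at the distances $R\sigma_{i,\ell}(\go_1)$ from $O$, and that
\[
d=Rz_\ell(\go_1),\qquad\int_0^d\min_{p\in\ga}g_p(x)\,dx=\frac{dR^r}{r+1}.
\]
If $\ell\geq1$ and $\go_1$ is acute, this follows from Propositions~\ref{part} and \ref{loc} and Lemma~\ref{ray}. If $\ell=1$ and $\go_1\geq\pi/2$, then the element is $O$ and $d=R$, so the claim holds. If $\ell=0$, then $d=0$ and the claim is trivial. The mirror statement holds on $[d,L]$ with the same $R$. Adding the two, we obtain
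\begin{equation}\label{nec}
R=R_{\ell,m},\qquad\ga=\ga_{\ell,m},\qquad V_n=\frac{R_{\ell,m}^r}{r+1}.
\end{equation}

Conversely, let $(\ell,m)$ be any admissible pair. Assign to the points of $\ga_{\ell,m}$ the intervals of Lemma~\ref{ray}, measured from $O$ and from $A$ respectively. A point at $O$ or $A$ receives the adjacent interval of length $R_{\ell,m}$. These intervals partition $I$, so \eqref{one} gives $V(P;\ga_{\ell,m})\leq R_{\ell,m}^r/(r+1)$. A point $p\in\ga_{\ell,m}$ may lie beyond $B$ on its ray, and so outside $K$. In that case replace it by its nearest point $q$ in $K$. Since $p$ is above the axis, $q$ is not an interior point of the base, so $q\in S$. By convexity, $\|x-q\|^2\leq\|x-p\|^2-\|p-q\|^2$ for all $x\in I$. It follows that
\[
V_n\leq\frac{R_{\ell,m}^r}{r+1},\quad\text{with strict inequality if }\ga_{\ell,m}\not\subseteq S.
\]
Together with \eqref{nec}, this shows that $V_n$ is the minimum of $R_{\ell,m}^r/(r+1)$. It also shows that each minimizing pair gives a subset of $S$ which is optimal, and that there are no other optimal sets.

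Finally, $z_\ell(\go_1)+z_m(\go_2)$ is the sum of the first $\ell$ gains of $\go_1$ and the first $m$ gains of $\go_2$. By Lemma~\ref{conc}, it is maximal exactly when these are $n$ largest gains. A value occurs at most once among the gains of each angle. So there are two maximizing pairs if $G_n=G_{n+1}$, and one otherwise. They give different sets, since their allocations differ. If $\go_1=\go_2$, then every gain occurs twice, which gives the last assertion.
\end{proof}

\begin{corollary}\label{quad}
For $r=2$, Theorem~\ref{main} holds with the following values at each acute base angle $\go$:
\[
z_\ell(\go)=\frac{2\ell}{\sqrt{\cos^2\go+4\ell^2\sin^2\go}},\qquad
\sigma_{i,\ell}(\go)=\frac{(2i-1)\cos\go}{\sqrt{\cos^2\go+4\ell^2\sin^2\go}}.
\]
\end{corollary}

\begin{proof}
Here $\Psi(\vp)=\sin^2\vp/(2\cos\go\cos^2(\vp+\go))$, so \eqref{rec} becomes $\cot\vp_i=\cot\vp_{i-1}+2\tan\go$. Thus $\cot\vp_i=2i\tan\go$ and $\cos(\go\pm\vp_i)=(2i\mp1)\sin\go\sin\vp_i$. The product defining $\sigma_{i,\ell}$ telescopes and gives $\sigma_{i,\ell}=(2i-1)\sin\vp_\ell$.
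\end{proof}

\begin{remark}
For $r=2$, $L=2$ and $\go_1=\go_2=\pi/3$ we have $z_\ell=4\ell/\sqrt{12\ell^2+1}$, and we recover \cite[Theorem 3.8]{BCDRV}. In \cite[Remark 3.9]{BCDRV} the condition $|\ell-m|\leq1$ is inferred from the symmetry of the error in $\ell$ and $m$. Lemma~\ref{conc} supplies the concavity which that inference needs.
\end{remark}

\begin{exam}
Let $r=2$, $\go_1=\pi/6$ and $\go_2=\pi/3$, so that $P$ is uniform on the hypotenuse of a right triangle. To four decimals, the gains of $\go_1$ begin with
\[
1.5119,\quad0.3235,\quad0.0862,\quad0.0332,\quad0.0159,\quad0.0088,\quad0.0054,
\]
and those of $\go_2$ with $1.1094$, $0.0335$, $0.0065$. For $n=1,\dots,9$ the optimal set is therefore unique, and its allocation is, in turn,
\[
(1,0),\ (1,1),\ (2,1),\ (3,1),\ (3,2),\ (4,2),\ (5,2),\ (6,2),\ (6,3).
\]
\end{exam}

\section{Optimal sets of $n$-points for convex polygons and nonuniform distributions}\label{sec4}

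We return to the general setting of Section~\ref{sec2}. The first two lemmas and Theorem~\ref{inter} need no concavity of the density.

\begin{lemma}\label{monge}
$(i)$ If $a\leq a'\leq b'\leq b$, then $C(a,b')+C(a',b)\leq C(a,b)+C(a',b')$.

$(ii)$ If $p$ and $q$ serve distinct intervals $[a,b]$ and $[a',b']$ with $a\leq a'$ and $b\leq b'$, then $\bar p\leq\bar q$.
\end{lemma}

\begin{proof}
$(i)$ The case $a'=b'$ is clear. Otherwise let $p$ serve $[a,b]$ and let $q$ serve $[a',b']$. Then $g_q\leq g_p$ somewhere on $[a',b']$. By \eqref{aff}, the same inequality holds on all of $[a,a']$ or on all of $[b',b]$. In the first case use $q$ on $[a,b']$ and $p$ on $[a',b]$. In the second case exchange them.

$(ii)$ Suppose $\bar q<\bar p$. Then $g=g_p-g_q$ is positive to the left of some point $z$ and negative to its right. Since $\int_a^bg\,dP\leq0\leq\int_{a'}^{b'}g\,dP$, we have $a'<z<b$. Hence
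\[
0\geq\int_a^bg\,dP-\int_{a'}^{b'}g\,dP=\int_a^{a'}g\,dP-\int_b^{b'}g\,dP>0,
\]
a contradiction.
\end{proof}

\begin{lemma}\label{rigid}
Each cell of an optimal set with at least two elements is served by only one point. Two such sets, not assumed to have the same size, coincide if they have the same first cell.
\end{lemma}

\begin{proof}
Suppose that $p$ and $q$ serve intervals with the same left endpoint $t$, or with the same right endpoint $t$, and that $\|t-p\|=\|t-q\|$. Then $p=q$. Otherwise, by \eqref{aff}, one of them would be strictly better than the other on both intervals.

If $q$ serves the cell of $p_i$, then replacing $p_i$ by $q$ gives an optimal set with the same cells, by Proposition~\ref{part}. By \eqref{can}, the points $q$ and $p_i$ are equally far from an endpoint shared with a neighboring cell. So $q=p_i$.

Two optimal sets with the same first cell thus have the same first element. Suppose that they have the same $i$th cell and $i$th element, and that $t_i<L$. By \eqref{can} and the first paragraph, they have the same next element $p$, which is not $O$. If $p=A$, it is the last element of both sets and both cells end at $L$. Otherwise \eqref{stat} determines the right endpoint of the cell of $p$, since the integrand is positive to the right of $c$. The lemma follows by induction.
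\end{proof}

Write $N_j(\ga)=\card(\ga\cap(S_1\cup\dots\cup S_j))$.

\begin{theorem}\label{inter}
In the setting of Section~\ref{sec2}, let $r>0$ and $n\geq2$. Let $\ga=\{p_i\}$ and $\ga'=\{p_i'\}$ be optimal sets of $n$-points and $n'$-points, with partitions $t$ and $t'$.

$(i)$ If $n'=n$, then, after exchanging the two sets if necessary, $t_i\leq t_i'\leq t_{i+1}$ for $i<n$, and
\[
\bar p_1\leq\bar p_1'\leq\bar p_2\leq\dots\leq\bar p_n\leq\bar p_n'.
\]
In particular, $N_j(\ga)-N_j(\ga')\in\{0,1\}$ for all $j$.

$(ii)$ If $n'=n+1$, then $\bar p_i'\leq\bar p_i\leq\bar p_{i+1}'$ for $i\leq n$. In particular, $N_j(\ga')-N_j(\ga)\in\{0,1\}$ for all $j$.
\end{theorem}

\begin{proof}
For the moment let $n,n'\geq2$ be arbitrary. Extend $t$ and $t'$ to all integer indices by the values $0$ and $L$. Let $e\in\{0,1\}$ satisfy $n'+e\geq n$, and put
\[
u_i=\max(t_i,t'_{i-e}),\qquad v_i=\min(t_i,t'_{i-e}).
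\]
Then $(u_0,\dots,u_n)$ is a partition into $n$ intervals and $(v_e,\dots,v_{n'+e})$ is a partition into $n'$ intervals. For each $i$, the endpoints of $[t_{i-1},t_i]$ and $[t'_{i-1-e},t'_{i-e}]$ are ordered in the same way, or else one interval contains the other. Lemma~\ref{monge}$(i)$ therefore gives $E(u)+E(v)\leq V_n+V_{n'}$, and so $E(u)=V_n$.

If $e=1$, then $u_1=t_1$, so $u=t$ by Lemma~\ref{rigid}. That is, $t'_{i-1}\leq t_i$ for all $i$. If $e=0$, then $u_1$ is $t_1$ or $t_1'$, so $u=t$ or $u=t'$. The second alternative requires $n=n'$.

For $n'=n$, the case $e=0$ allows us to assume $t_i\leq t_i'$ for all $i$, and the case $e=1$ gives $t_i'\leq t_{i+1}$. For $n'=n+1$, the case $e=0$ gives $t_i'\leq t_i$, and the case $e=1$ with the two sets exchanged gives $t_i\leq t'_{i+1}$. These inequalities pass to the elements by Lemma~\ref{monge}$(ii)$ when the cells being compared are distinct, and by Lemma~\ref{rigid} when they are equal. The statements about $N_j$ follow from Note~\ref{dist}.
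\end{proof}

We now consider two hypotheses.
\begin{itemize}
\item[(H1)] $r>0$, and $\log f(e^u)$ and $\log f(L-e^u)$ are concave functions of $u<\log L$.
\item[(H2)] $r=2$, and $\log f$ is concave on $(0,L)$.
\end{itemize}
Let $\psi$ be the right derivative of $\log f$. Under (H1), both $x\psi(x)$ and $(L-x)\psi(x)$ are nonincreasing. For example, (H1) holds for the densities proportional to $x^a(L-x)^b$ with $a,b\geq0$.

\begin{note}\label{flow}
Put $\gk_j=\gd_j$ when working under (H1), and $\gk_j=1$ when working under (H2). Since $\gd_j$ is a nonnegative combination of $x$ and $L-x$, the product $\gk_j\psi$ is nonincreasing in both cases.

Let $p,p'$ lie on an upper side $S_j$, and let their normals meet the axis at $c<c'$ in $(0,L)$. Let $H^\xi$ be the flow of the equation $\dot x=\gk_j(x)$ on $\mathbb R$. There is a unique $\xi_0>0$ such that $H=H^{\xi_0}$ sends $c$ to $c'$. The map $H$ is a homothety or a translation. If $\rho>0$ is its slope, then $\gk_j(Hx)=\rho\gk_j(x)$ and $Hx-c'=\rho(x-c)$. We use three properties.

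(a) For $x\in I$ we have $Hx\geq x$, with equality only if $\gk_j(x)=0$.

(b) The ratio $f(Hx)/f(x)$ is nonincreasing where $x,Hx\in(0,L)$, because its logarithm is $\int_0^{\xi_0}(\gk_j\psi)(H^\xi x)\,d\xi$.

(c) On $\{\gk_j>0\}$, the function $w_c(x)=(x-c)/\gk_j(x)$ satisfies $w_{c'}(Hx)=w_c(x)$. It decreases strictly in $c$. It increases strictly in $x$, since its derivative is $\gk_j(c)/\gk_j(x)^2$.
\end{note}

\begin{lemma}\label{cell}
Assume (H1) or (H2). Let $p,p',H$ be as in Note~\ref{flow}, and let $p$ and $p'$ serve $[a,b]$ and $[a',b']$. If $a'\leq Ha$, then $b'\geq Hb$. If $a'<Ha$, then $b'>Hb$.
\end{lemma}

\begin{proof}
Put $\Gamma(x)=(x-c)\|x-p\|^{r-2}$, $\tilde a=H^{-1}a'\leq a$ and $\tilde b=H^{-1}b'>c$. Under (H1), equation \eqref{pyth} gives $\|Hx-p'\|=\rho\|x-p\|$. Under (H2), the exponent $r-2$ is zero. In both cases \eqref{stat} for $p'$ becomes $\int_{\tilde a}^{\tilde b}\Gamma(x)f(Hx)\,dx=0$. Suppose $\tilde b\leq b$. Since $\Gamma$ has the sign of $x-c$, property (b) and \eqref{stat} for $p$ give
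\[
0=\int_{\tilde a}^{\tilde b}\Gamma(x)f(Hx)\,dx\leq\int_a^{\tilde b}\Gamma(x)f(Hx)\,dx
\leq\frac{f(c')}{f(c)}\int_a^{\tilde b}\Gamma(x)f(x)\,dx\leq0.
\]
The first inequality is strict if $\tilde a<a$, and the last is strict if $\tilde b<b$. So $\tilde b\leq b$ is possible only when $\tilde a=a$ and $\tilde b=b$.
\end{proof}

Let $p_i$ be an element of an optimal set which lies on an upper side $S_j$, and let its normal meet the axis at $c_i$. Put
\[
\lambda_i=\frac{c_i-t_{i-1}}{\gk_j(t_{i-1})}\quad(i>1),\qquad
\mu_i=\frac{t_i-c_i}{\gk_j(t_i)}\quad(i<n).
\]
These numbers are positive. We set $\mu_1=0$ if $p_1=O$, and $\lambda_n=0$ if $p_n=A$. Primes denote the same quantities for a second optimal set.

\begin{lemma}\label{junc}
Assume (H1) or (H2). Let two optimal sets of $n$-points have the same allocation, and suppose that $t_i<t_i'$ and $\mu_i\leq\mu_i'$ for some $i<n$. Let $p_i\in S_j$ and $p_{i+1}\in S_h$. If $j=h$, then $\lambda_{i+1}=\mu_i$ and $\lambda'_{i+1}=\mu_i'$. If $j<h$, then $\lambda_{i+1}<\lambda'_{i+1}$. In both cases $p_{i+1}\neq A$.
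\end{lemma}

\begin{proof}
By \eqref{can} and \eqref{pyth},
\begin{equation}\label{J}
\gd_j(t_i)^2+\gk_j(t_i)^2\mu_i^2\cos^2\theta_j=\gd_h(t_i)^2+\gk_h(t_i)^2\lambda_{i+1}^2\cos^2\theta_h,
\end{equation}
and likewise for the second set. If $j=h$, the side carries two elements, so it is an upper side and the assertion follows.

Let $j<h$. We first show that $\theta_j>\theta_h$ and that $\gd_j/\gd_h$ is strictly increasing on $(0,L)$. The derivative of this ratio has the sign of the constant $\gd_h\sin\theta_j-\gd_j\sin\theta_h$. If both sides are upper sides, convexity shows that their lines cross at an abscissa in $[\bar p_i,\bar p_{i+1}]\subset(0,L)$, hence at a height $y>0$, and that $\theta_j>\theta_h$. Evaluated at that abscissa, the constant is $y\sin(\theta_j-\theta_h)>0$. If $p_i=O$, the constant is $\gd_h(0)>0$. If $p_{i+1}=A$, it is $\gd_j(L)>0$. In these two cases $\theta_j>\theta_h$ by our conventions.

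It suffices to prove
\begin{equation}\label{goal}
\lambda_{i+1}^2\cos^2\theta_h<(\lambda_{i+1}')^2\cos^2\theta_h,
\end{equation}
since this also excludes $p_{i+1}=A$.

\emph{Case 1: (H1).} Equation \eqref{J} reads
\[
1+\lambda_{i+1}^2\cos^2\theta_h=\frac{\gd_j(t_i)^2}{\gd_h(t_i)^2}\,(1+\mu_i^2\cos^2\theta_j),
\]
and \eqref{goal} follows from the monotonicity just proved.

\emph{Case 2: (H2).} Now $\lambda_{i+1}^2\cos^2\theta_h=\mu_i^2\cos^2\theta_j+(\gd_j^2-\gd_h^2)(t_i)$. The derivative of $\gd_j^2-\gd_h^2$ is affine, so it is enough to show that it is positive at $t_i$ and at $t_i'$. The argument is the same at both points. With $t=t_i$, we need
\begin{equation}\label{der}
\gd_j(t)\sin\theta_j-\gd_h(t)\sin\theta_h>0.
\end{equation}
This is clear if $\theta_j\geq0\geq\theta_h$. By the reflection $x\mapsto L-x$, it remains to treat $\theta_j>\theta_h>0$. If $\gd_j(t)\geq\gd_h(t)$, then \eqref{der} is again clear. This covers $p_i=O$, by \eqref{J}.

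So let $\gd_j(t)<\gd_h(t)$, with both sides upper sides. Since $\cos\theta_j<\cos\theta_h$, equation \eqref{J} gives $\lambda_{i+1}<\mu_i$. Hence
\[
\gd_j(t)=\gd_j(c_i)+\mu_i\sin\theta_j>\lambda_{i+1}\sin\theta_h.
\]
As $r=2$, the point $c_{i+1}$ is the centroid of the cell served by $p_{i+1}$. Thus $p_{i+1}$ is a point of $S$ nearest to $c_{i+1}$. The perpendicular segment from $c_{i+1}$ to the line of $S_j$ meets $S$, so $\gd_h(c_{i+1})\leq\gd_j(c_{i+1})$. Therefore $\gd_h(t)-\gd_j(t)\leq\lambda_{i+1}(\sin\theta_j-\sin\theta_h)$, and the left side of \eqref{der} is at least
\[
(\sin\theta_j-\sin\theta_h)\big(\gd_j(t)-\lambda_{i+1}\sin\theta_h\big)>0.\qedhere
\]
\end{proof}

\begin{theorem}\label{count}
In the setting of Section~\ref{sec2}, assume (H1) or (H2), and let $n\geq1$. Then an optimal set of $n$-points is determined by its allocation, and there are at most $k$ optimal sets of $n$-points.
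\end{theorem}

\begin{proof}
Suppose that $\ga\neq\ga'$ are optimal and have the same allocation, so that $p_i$ and $p_i'$ lie on the same side for every $i$. If $n\geq2$, order the two sets as in Theorem~\ref{inter}$(i)$. Then $t_1<t_1'$ by Lemma~\ref{rigid}. Either $p_1=p_1'=O$, or both lie on an upper side. In the latter case $c_1<c_1'$, since $p_1=p_1'$ would give $t_1=t_1'$ by \eqref{stat}. If $n=1$, the two distinct elements lie on an upper side, and we order them so that $c_1<c_1'$.

We prove the following claim for each $i$ with $p_i\neq O$. The element $p_i$ lies on an upper side $S_j$, we have $c_i<c_i'$, and the corresponding map $H_i$ of Note~\ref{flow} satisfies
\begin{equation}\label{ind}
t'_{i-1}\leq H_it_{i-1}.
\end{equation}
Moreover, \eqref{ind} is strict unless $p_1,\dots,p_i\in S_j$ and $\gk_j(0)=0$.

For $i=1$ the claim follows from property (a). Let $i<n$, and suppose that either $p_i=O$ or the claim holds for $i$. Then $t_i<t_i'$ and $\mu_i\leq\mu_i'$. If $p_i=O$, this is already known. Otherwise it follows from Lemma~\ref{cell} and properties (a) and (c), and $\mu_i<\mu_i'$ if \eqref{ind} is strict. By Lemma~\ref{junc}, the element $p_{i+1}$ lies on an upper side and $\lambda_{i+1}\leq\lambda'_{i+1}$. This inequality is strict if $\mu_i<\mu_i'$ or if the side changes. On the side of $p_{i+1}$ we thus have
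\[
w_{c'_{i+1}}(t_i')\leq w_{c_{i+1}}(t_i)<w_{c_{i+1}}(t_i').
\]
By (c), it follows that $c_{i+1}<c'_{i+1}$, and then that $t_i'\leq H_{i+1}t_i$, strictly if $\lambda_{i+1}<\lambda'_{i+1}$. This proves the claim for $i+1$.

Apply Lemma~\ref{cell} to the last cells, with $p_n\in S_j$. It gives $L\geq H_nL\geq L$. Hence $\gk_j(L)=0$, and \eqref{ind} is an equality for $i=n$, so that $\gk_j(0)=0$ as well. This is impossible, because $\gk_j$ is affine and positive on $(0,L)$. The first assertion is proved.

For $n=1$ there are only $k$ allocations. For $n\geq2$, consider the integer $\sum_{j=1}^{k-1}N_j(\ga)$. By the first assertion and Theorem~\ref{inter}$(i)$, its values at two distinct optimal sets differ by at least $1$ and by at most $k-1$. So there are at most $k$ optimal sets.
\end{proof}

\begin{corollary}
Let $K$ be a triangle with equal base angles, let $r>0$, and let the density of Section~\ref{sec2} satisfy $f(x)=f(L-x)$. Then the allocation $(\ell,m)$ of every optimal set satisfies $|\ell-m|\leq1$. If (H1) or (H2) also holds, there is exactly one optimal set for even $n$, and there are exactly two for odd $n$.
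\end{corollary}

\begin{proof}
The mirror image of an optimal set is optimal and has allocation $(m,\ell)$. For $n\geq2$, Theorem~\ref{inter}$(i)$ gives $|\ell-m|\leq1$, and for $n=1$ this is trivial. Now apply Theorem~\ref{count}.
\end{proof}

\begin{exam}[Sharpness of the bound]
Let $r=2$ and let $P$ be uniform. For any $n\geq1$ and $k\geq2$ we construct a polygon with acute base angles and exactly $k$ optimal sets of $n$-points. Write $\gd(x)$ for the distance from $x$ to $S$. If a partition has intervals $J$ with midpoints $x_J$, then
\begin{equation}\label{cost}
L\,E(t)=\sum_J\Big(\frac{|J|^3}{12}+|J|\,\gd(x_J)^2\Big).
\end{equation}
For $n=1$, take all $k$ sides tangent to a circle with center $(L/2,0)$ and radius less than $L/2$. Each point of tangency is then optimal.

Let $n\geq2$, $L=2n$, $x_1=L-1$, and let $\varepsilon>0$ be small. Put $\eta_i=\varepsilon^2/3+(1-\varepsilon^2)/(12i^2)$. If $\gd(x)$ is replaced by $\varepsilon x$, the sum in \eqref{cost} over $i$ intervals partitioning $[0,b]$ equals $\varepsilon^2b^3/3+(1-\varepsilon^2)\sum|J|^3/12$. This is at least $\eta_ib^3$, with equality for equal intervals. For $L/2<x<L$ define
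\[
W=\eta_nL^3,\qquad F(x)=\eta_{n-1}(2x-L)^3+\tfrac23(L-x)^3,\qquad Z(x)=\frac{W-F(x)}{2(L-x)}.
\]
Apply the preceding bound to $n-1$ equal intervals followed by one with midpoint $x$. This gives $Z(x)\leq\varepsilon^2x^2$, with equality at $x_1$.

At $\varepsilon=0$ we have $F(x_1)=W$, $F'(x_1)=0$ and $F''(x_1)>0$. Hence $Z(x_1)=Z'(x_1)=0$ and $Z''(x_1)<0$ at $\varepsilon=0$. So there is a fixed compact interval $U\subset(L/2,L)$ around $x_1$ such that, for all small $\varepsilon$, $Z''<0$ on $U$ and $Z<0$ at its endpoints. On $U_+=\{x\in U:Z(x)>0\}$ the function $\sqrt Z$ is strictly concave and tends to $0$ at both ends. Its tangent at $x_1$ is $\varepsilon x$. Let $x_k$ maximize $\sqrt{Z(x)}/(L-x)$ on $U_+$. The tangent at $x_k$ vanishes at $L$ and has a negative slope of size $O(\varepsilon)$, so $x_k>x_1$.

Choose $x_1<x_2<\dots<x_k$, and let $\gd_j$ be the tangent to $\sqrt Z$ at $x_j$. By concavity, these functions are nonnegative on $I$ and have slopes $\sin\theta_j\in(-1,1)$. At $x_j$, the function $\gd_j$ is strictly smaller than the others. The lines $y=\gd_j(x)/\cos\theta_j$ therefore bound a convex polygon with base $I$ and $k$ further sides, for which $\gd=\min_j\gd_j$. We have $\gd(x)\leq\varepsilon x$ on $I$, with equality for $x\leq x_1$. We also have $\gd^2\geq Z$ on $U$, with equality at each $x_j$.

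Since $\gd\leq\varepsilon L$, formula \eqref{cost} shows that optimal partitions tend to the partition into equal intervals as $\varepsilon\to0$. For small $\varepsilon$, their first $n-1$ midpoints are thus less than $x_1$, and their last midpoint $x$ lies in $U$. Hence
\[
LV_n\geq F(x)+2(L-x)\gd(x)^2\geq W.
\]
On the other hand, $n-1$ equal intervals followed by one with midpoint $x_j$ give $L\,E(t)\leq W$. These $k$ partitions are therefore optimal. By Proposition~\ref{part} and Theorem~\ref{count}, there are exactly $k$ optimal sets.
\end{exam}

\section{Constrained quantization dimension and coefficient of order $r$}\label{sec5}

We keep the notation of Section~\ref{sec3}. Put $c_r=9/(8(r+1)^2)$, and for $j=1,2$ let
\[
\go_j^*=\min(\go_j,\pi/2),\qquad\gamma_j=\frac{(\cos\go_j^*)^{2/3}}{\sin\go_j^*},\qquad
M=\frac1{\sin\go_1^*}+\frac1{\sin\go_2^*}.
\]

\begin{lemma}\label{asy}
If $\go_j$ is acute, there is a real number $\nu_j$, depending only on $\go_j$ and $r$, such that
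\[
z_i(\go_j)=\frac1{\sin\go_j}-\frac{c_r\gamma_j^3}{(i+\nu_j)^2}+O(i^{-4})\qquad(i\to\infty).
\]
\end{lemma}

\begin{proof}
Write $\go=\go_j$ and $b=\frac{r+1}3\tan\go$. Expanding the integrand of $\Psi$ shows that, near $0$, we have $2\cos^{r+1}\go\,\Psi(\vp)=\chi(\vp)^2$ with an analytic function $\chi(\vp)=\vp+b\vp^2+\cdots$. Thus $1/\chi(\vp)=1/\vp-b+b_1\vp+O(\vp^2)$ for some $b_1$. For large $i$, the recursion \eqref{rec} says that $\chi(\vp_i)=-\chi(-\vp_{i-1})$. Hence $y_i=1/\vp_i+b_1\vp_i$ satisfies
\[
y_i-y_{i-1}=2b+O(\vp_{i-1}^2).
\]
Since $\vp_i\to0$, we get $y_i\sim2bi$, and so $\vp_i=O(1/i)$. The error terms are therefore summable, with tails $O(1/i)$. This gives $1/\vp_i=2b(i+\nu_j)+O(1/i)$ for some $\nu_j$. Consequently $\cos\vp_i=1-1/(8b^2(i+\nu_j)^2)+O(i^{-4})$, and it remains to divide by $\sin\go$.
\end{proof}

\begin{theorem}\label{coef}
Let $P$ be uniform on the side $OA$ of an arbitrary triangle $OAB$, let $S=OB\cup AB$, and let $r>0$. There is a real number $\nu$ such that
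\[
V_n=\frac{L^r}{(r+1)M^r}+\frac Q{(n+\nu)^2}+O(n^{-4}),\qquad\text{where}\quad
Q=\frac{9rL^r(\gamma_1+\gamma_2)^3}{8(r+1)^3M^{r+1}}>0.
\]
Hence $D(P)=r/2$, and the constrained quantization coefficient exists and equals $Q$. Every optimal set of $n$-points has $n\gamma_1/(\gamma_1+\gamma_2)+O(1)$ elements on $OB$.
\end{theorem}

\begin{proof}
By Theorem~\ref{main}, the expansion of $V_n$ follows from
\begin{equation}\label{Mn}
M-M_n=\frac{c_r(\gamma_1+\gamma_2)^3}{(n+\nu)^2}+O(n^{-4}).
\end{equation}

\emph{Case 1: one base angle, say $\go_1$, is not acute.} The gains of $\go_2$ tend to $0$, so the optimal allocation is $(1,n-1)$ for large $n$. Since $\gamma_1=0$, Lemma~\ref{asy} gives \eqref{Mn} with $\nu=\nu_2-1$.

\emph{Case 2: both base angles are acute.} Put $\nu=\nu_1+\nu_2$ and $\Lambda(y)=\gamma_1^3y^{-2}+\gamma_2^3(1-y)^{-2}$. On $(0,1)$, the second derivative of $\Lambda$ is bounded below by a positive constant. The minimum of $\Lambda$ is $(\gamma_1+\gamma_2)^3$, attained at $y^*=\gamma_1/(\gamma_1+\gamma_2)$. If $\ell+m=n$ and both $\ell/n$ and $m/n$ stay away from $0$, Lemma~\ref{asy} gives
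\begin{equation}\label{La}
M-z_\ell(\go_1)-z_m(\go_2)=\frac{c_r\Lambda(y)}{(n+\nu)^2}+O(n^{-4}),\qquad y=\frac{\ell+\nu_1}{n+\nu}.
\end{equation}
Choosing $\ell$ with $y=y^*+O(1/n)$ proves the upper bound in \eqref{Mn}. In particular, $M-M_n=O(n^{-2})$. By Lemmas~\ref{conc} and \ref{asy}, the difference $1/\sin\go_j-z_i(\go_j)$ is at least a positive constant times $(i+1)^{-2}$ for all $i\geq0$. Thus $\ell/n$ and $m/n$ stay away from $0$ for the optimal pairs, and \eqref{La} applies to them. This proves the lower bound in \eqref{Mn}. It also gives $\Lambda(y)-\Lambda(y^*)=O(n^{-2})$ for these pairs, and so $y=y^*+O(1/n)$, which is the last assertion.
\end{proof}

\begin{remark}
For $r=2$, $L=2$ and $\go_1=\go_2=\pi/3$, Theorem~\ref{coef} gives $V_\infty=1/4$, $D(P)=1$ and $Q=1/12$. These are the values found in \cite[Section 4]{BCDRV}.
\end{remark}

\end{document}
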